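\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}

\title{A One-Step Proof That Steepest Descent Is Maximally Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that steepest descent on separable data finds a linear classifier that is maximally robust in the dual norm. Faghri et al.\ obtained this result from a theorem on implicit bias, whose proof compares several series accumulated along the trajectory. First, we replace that analysis by an inequality about a single step: the logarithm of the adversarial risk at the maximal radius, plus a constant multiple of the standard risk, never increases. This covers every norm, every initialization, and the full known range of step sizes. Second, we give direct proofs of the two companion results, on two-layer linear convolutional networks and on explicit regularization. For convolutional networks, the proof dispenses with three earlier assumptions: generic data, convergence of the parameter direction, and convergence of the Fourier phases.
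\end{abstract}

\section{Introduction}

A classifier that is accurate on its data can often be fooled by a small change to the input~\citep{szegedy}. The usual remedy is adversarial training, which minimizes the worst-case loss over perturbations of a chosen size~\citep{madry}. Faghri et al.~\citep{faghri} showed that linear models can do without it. Their main result (Corollary~1 there) says that steepest descent on the \emph{standard} risk reaches the greatest robustness that the training set allows, against perturbations in the dual of the optimizer's norm. Their Corollaries~2 and~3 are counterparts for the choice of architecture and of regularizer.

Those corollaries have brief proofs because the work is done in the theorems they cite~\citep{geometry,conv,rosset}. For steepest descent, the argument of Gunasekar et al.~\citep{geometry}, and its version in Nacson et al.~\citep[Appendix~B.2]{nacson}, unrolls the loss recursion to bound the margin from below and bounds the norm by the length of the path. It then analyzes the quotient of these bounds. This requires separate proofs that the series of squared gradient norms converges and that the path length diverges.

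Our contribution is a proof in which none of these series appears. We pay for the discretization error of each step with the decrease of the risk in that same step. The result is a function of the current weights alone that never increases, and maximal robustness can be read off from it (Theorem~\ref{thm:main}). The only estimates needed beyond the definitions are two scalar inequalities for the exponential and the logarithm. We then treat the architecture (Theorem~\ref{thm:conv}) and the regularizer (Theorem~\ref{thm:reg}). No result on implicit bias is used anywhere.

\section{Maximal Robustness and the Exponential Risk}

Let $\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\{-1,+1\}$ be a training set and put $z_i=y_ix_i$. As in~\citep[\S3]{faghri}, classifiers have the form $x\mapsto\ip{w}{x}$. Throughout, the data are linearly separable: some $w$ has $\ip{w}{z_i}>0$ for all $i$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and write
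\[
m(w)=\min_i\ip{w}{z_i},\qquad
\gamma=\max_{\|w\|=1}m(w)>0,\qquad
B=\max_i\|x_i\|_* .
\]
Let $u$ be a unit vector with $m(u)=\gamma$.

\begin{defn}[Maximally Robust Classifier~\citep{bental,faghri}]
A classifier $w$ is \emph{$\varepsilon$-robust} if $y_i\ip{w}{x_i+\delta}>0$ for all $i$ and all $\|\delta\|_*\le\varepsilon$. It is \emph{maximally robust} if the supremum of such $\varepsilon$ is as large as possible among linear classifiers.
\end{defn}

The worst perturbation lowers $\ip{w}{z_i}$ by exactly $\varepsilon\|w\|$. Hence $w\ne0$ is $\varepsilon$-robust if and only if $\varepsilon<m(w)/\|w\|$, and it is maximally robust if and only if $m(w)/\|w\|=\gamma$.

\begin{defn}[Convergence to Maximal Robustness]
A sequence $w_t$ \emph{converges to maximal robustness} if $m(w_t)/\|w_t\|\to\gamma$.
\end{defn}

For such a sequence, every limit point of $w_t/\|w_t\|$ is maximally robust, by continuity of $m$. If the maximally robust direction is unique, then $w_t/\|w_t\|$ converges to it, by compactness of the sphere. This is the conclusion established in~\citep{faghri,geometry}. Without uniqueness the direction need not converge (Appendix~\ref{app:examples}).

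Until Section~\ref{sec:reg}, the risk is exponential:
\[
\cL(w)=\frac1n\sum_i e^{-\ip{w}{z_i}},\qquad
-\nabla\cL(w)=\frac1n\sum_i e^{-\ip{w}{z_i}}z_i .
\]
Pairing $-\nabla\cL(w)$ with $u$ for the lower bound, and using the triangle inequality for the upper bound, we get
\begin{equation}\label{eq:grad}
\gamma\cL(w)\le\|\nabla\cL(w)\|_*\le B\cL(w).
\end{equation}
Since the sum $n\cL(w)$ contains the term $e^{-m(w)}$, we also have
\begin{equation}\label{eq:margin}
-\log\big(n\cL(w)\big)\le m(w)\le\gamma\|w\| .
\end{equation}

\section{Robustness from Standard Training}

\subsection{Steepest Descent on Linear Models}

\begin{defn}[Steepest Descent]
Given step sizes $\eta_t>0$, the iterates are
\[
w_{t+1}=w_t+\eta_t\Delta_t,\qquad
\Delta_t\in\argmin_v\ \ip{\nabla\cL(w_t)}{v}+\tfrac12\|v\|^2 ,
\]
with ties broken arbitrarily.
\end{defn}

Put $g=\|\nabla\cL(w_t)\|_*$. Over vectors of length $r$, the minimum of this objective is $-gr+r^2/2$, which is least at $r=g$. Therefore
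\begin{equation}\label{eq:step}
\|\Delta_t\|=g,\qquad \ip{\nabla\cL(w_t)}{\Delta_t}=-g^2 .
\end{equation}

\begin{thm}[Steepest Descent Is Maximally Robust]\label{thm:main}
Take any linearly separable dataset, any norm, and any $w_0$. Suppose that
$\eta_t\le\min\{\eta_+,\,1/(B^2\cL(w_t))\}$ for some $\eta_+<\infty$, and that $\sum_t\eta_t=\infty$. Then
\[
\Psi(w)=\gamma\|w\|+\log\cL(w)+3\eta_+B^2\cL(w)
\]
never increases along steepest descent, and $w_t$ converges to maximal robustness against $\|\cdot\|_*$-bounded perturbations. In particular, this holds for sign gradient descent against $\ell_1$, for gradient descent against $\ell_2$, and for coordinate descent against $\ell_\infty$.
\end{thm}

\begin{proof}
Consider one step. Write $\eta=\eta_t$, $L=\cL(w_t)$, $L^+=\cL(w_{t+1})$ and $D=L-L^+$. By \eqref{eq:step} and \eqref{eq:grad}, each exponent in $\cL$ changes by at most $B\eta g\le\eta B^2L\le1$. For $|x|\le1$ we have $e^x\le1+x+\frac34x^2$, because $\sum_{j\ge2}1/j!<\frac34$. Applying this to each term gives
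\begin{equation}\label{eq:descent}
D\ \ge\ \eta g^2-\tfrac34B^2\eta^2g^2L\ \ge\ \tfrac14\eta g^2 .
\end{equation}
Now use \eqref{eq:grad}, then the first bound in \eqref{eq:descent}, and then the second bound together with $1-x\le-\log x$:
\[
\gamma\|w_{t+1}-w_t\|=\gamma\eta g
\ \le\ \frac{\eta g^2}{L}
\ \le\ \frac DL+\tfrac34B^2\eta^2g^2
\ \le\ \log\frac{L}{L^+}+3\eta_+B^2D .
\]
Hence $\Psi(w_{t+1})\le\Psi(w_t)$. By \eqref{eq:margin}, it follows that for every $t$,
\begin{equation}\label{eq:gap}
0\le\gamma\|w_t\|-m(w_t)\le\Psi(w_0)+\log n .
\end{equation}
Finally, \eqref{eq:descent} and \eqref{eq:grad} give $1/L^+-1/L\ge D/L^2\ge\gamma^2\eta/4$. So $\cL(w_t)\to0$, and $\|w_t\|\to\infty$ by \eqref{eq:margin}. Divide \eqref{eq:gap} by $\|w_t\|$.
\end{proof}

\paragraph{Remark (step sizes).}
The upper bound on $\eta_t$ is exactly that of~\citep[Theorem~5]{geometry}, which~\citep[Corollary~1]{faghri} imports. It allows the same trajectories whether the risk is a sum or a mean. The condition $\sum_t\eta_t=\infty$ is automatic for the constant steps of~\citep{faghri}. It is implicit in~\citep{geometry}, since summable steps can keep the iterates arbitrarily close to $w_0$. By \eqref{eq:descent} the risk decreases, so every constant $\eta\le1/(B^2\cL(w_0))$ is admissible.

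\paragraph{Remark (rate).}
With $S_t=\sum_{j<t}\eta_j$, the last part of the proof gives $\gamma\|w_t\|\ge\log(\gamma^2S_t/(4n))$. Thus \eqref{eq:gap} also yields $\gamma-m(w_t)/\|w_t\|=O(1/\log S_t)$. For constant steps this is the rate of~\citep{nacson}.

\medskip
The potential has a direct meaning. The objective of adversarial training at radius $\varepsilon$ is
\[
\cL_\varepsilon(w)=\frac1n\sum_i\max_{\|\delta\|_*\le\varepsilon}e^{-y_i\ip{w}{x_i+\delta}}=e^{\varepsilon\|w\|}\cL(w),
\]
so $\Psi=\log\cL_\gamma+3\eta_+B^2\cL$. Standard training therefore keeps the adversarial risk bounded at the maximal radius $\gamma$, without knowing $\gamma$, and drives it to zero at every smaller radius.

\subsection{Gradient Descent on Two-Layer Convolutional Networks}

We turn to the effect of the architecture. Let $\hat w$ be the unitary discrete Fourier transform of $w$. In this subsection,
\[
\|w\|=\|\hat w\|_1,\qquad \|\delta\|_*=\|\hat\delta\|_\infty .
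\]
These norms are dual on $\R^d$. Indeed, Parseval's identity gives $\ip{w}{\delta}\le\|\hat w\|_1\|\hat\delta\|_\infty$. Equality holds for $\hat\delta_k=\hat w_k/|\hat w_k|$ (zero where $\hat w_k=0$), and this $\delta$ is real by conjugate symmetry.

\begin{defn}[Two-Layer Linear Convolutional Network]
For $a,b\in\R^d$, the network computes $\ip{a}{b\star x}$, where $[b\star x]_i=d^{-1/2}\sum_j b_jx_{i-j}$ with indices modulo $d$. It equals the linear model $\ip{w}{x}$ with $\hat w_k=\hat a_k\overline{\hat b_k}$.
\end{defn}

Gradient descent is run on $(a,b)$, while $\nabla\cL$ still denotes the gradient in $w$. Put $G=-\nabla\cL(w_t)$. By the chain rule, a step adds $\eta_t$ times the gradient of $(a,b)\mapsto\ip{a}{G\star b}$. At each frequency $k$, this reads
\begin{equation}\label{eq:update}
\hat a_k^+=\hat a_k+h\,\hat b_k,\qquad
\hat b_k^+=\hat b_k+\bar h\,\hat a_k,\qquad
h=\eta_t\hat G_k .
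\end{equation}

\begin{thm}[Maximal Robustness to Fourier-$\ell_\infty$ Perturbations]\label{thm:conv}
Take any linearly separable dataset, any initialization with $|\hat a_k|\ne|\hat b_k|$ for all $k$, and positive step sizes with $\sigma_t:=\eta_t\|\nabla\cL(w_t)\|_*<1$. Suppose that $\cL(w_t)\to0$ and that $q_t:=-\nabla\cL(w_t)/\|\nabla\cL(w_t)\|_*$ converges. Then $w_t$ converges to maximal robustness against Fourier-$\ell_\infty$ perturbations.
\end{thm}

Both convergence hypotheses are among those of~\citep[Corollary~2]{faghri}. Appendix~\ref{app:conditions} checks that Theorem~\ref{thm:conv} contains that corollary.

\begin{proof}
Let $q=\lim q_t$. Call a frequency $k$ \emph{dominant} if $|\hat q_k|=1$. At least one exists, since $\|q\|_*=1$. At a given frequency, write
\[
\beta=\hat w_k,\qquad s=|\hat a_k|^2+|\hat b_k|^2,\qquad
c=\big||\hat a_k|^2-|\hat b_k|^2\big|,\qquad r=2\re(\bar h\beta).
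\]
Then $s^2=c^2+4|\beta|^2$ and $|r|\le|h|s$. Also $|h|\le\sigma_t<1$ and $h=\sigma_t(\hat q_k+o(1))$. Expanding \eqref{eq:update} gives
\begin{equation}\label{eq:three}
c^+=(1-|h|^2)c,\qquad
\beta^+=(1-|h|^2)\beta+(s+r)h,\qquad
s^+=(1+|h|^2)s+2r .
\end{equation}
In particular, $c$ stays positive and $s^+\le(1+|h|)^2s$. Since $\|w_t\|\to\infty$ by \eqref{eq:margin}, we must have $\sum_t\sigma_t=\infty$.

\emph{Dominant frequencies align with $q$.} By \eqref{eq:three},
\[
\frac{\beta^+}{c^+}=\frac\beta c+\mu_th,\qquad
\mu_t=\frac{s+r}{(1-|h|^2)c}\ge\frac{s}{(1+|h|)c}\ge\frac12 .
\]
So at time $t$ we have $\beta/c=M_t(\hat q_k+o(1))$, where $M_t=\sum_{j<t}\mu_j\sigma_j\to\infty$. At a dominant frequency, $s^2=c^2+4|\beta|^2$ now gives $2\beta/s\to\hat q_k$. Then \eqref{eq:three} gives $s^+/s=(1+\sigma_t)^2+o(\sigma_t)$.

\emph{The other frequencies are negligible.} At any other frequency, $s^+/s\le(1+\rho\sigma_t)^2$ for some $\rho<1$ and all large $t$. This is eventually at least $(1-\rho)\sigma_t$ below the growth factor of a dominant frequency, which is at most $4$. The ratio of the two values of $s$ is thus multiplied by at most $1-(1-\rho)\sigma_t/4$ at each late step, and tends to zero. Consequently, both $\ip{w_t}{q}$ and $\|w_t\|$ equal $\frac12+o(1)$ times the sum of $s$ over the dominant frequencies. As $q_t\to q$, we obtain $\ip{w_t}{q_t}/\|w_t\|\to1$.

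\emph{Alignment gives robustness.} Put $\xi_i=\ip{w_t}{z_i}-m(w_t)\ge0$. The weights $p_i=e^{-\ip{w_t}{z_i}}/(n\cL(w_t))$ sum to one and satisfy $p_i\xi_i\le\xi_ie^{-\xi_i}\le1$. Hence, by \eqref{eq:grad},
\[
m(w_t)+n\ \ge\ \sum_ip_i\ip{w_t}{z_i}
=\frac{\|\nabla\cL(w_t)\|_*}{\cL(w_t)}\ip{w_t}{q_t}
\ \ge\ (\gamma-o(1))\|w_t\| .
\]
Divide by $\|w_t\|$.
\end{proof}

\section{Robustness from Explicit Regularization}\label{sec:reg}

The last of the three results compares a minimizer with multiples of $u$. The idea is that of Rosset et al.~\citep{rosset}, and we include the proof for completeness.

\begin{defn}[Rapidly Vanishing Loss (the condition of {\citep[Theorem~2.1]{rosset}})]\label{def:loss}
A non-increasing loss $\zeta:\R\to[0,\infty)$ \emph{vanishes rapidly} if, for some $T\in(0,\infty]$, it is positive on $(-\infty,T)$ and $\zeta(\theta r)/\zeta(r)\to\infty$ as $r\uparrow T$, for every $\theta\in(0,1)$.
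\end{defn}

The exponential, logistic and hinge losses qualify. The restatement of Rosset et al.'s theorem in~\citep{faghri} mentions only monotonicity, which is not sufficient (Appendix~\ref{app:examples}).

\begin{thm}[Maximal Robustness from Vanishing Regularization]\label{thm:reg}
Take any linearly separable dataset, any norm, and any rapidly vanishing loss. Let $w_\lambda$ minimize $\frac1n\sum_i\zeta(\ip{w}{z_i})+\lambda\|w\|$. Then $w_\lambda$ converges to maximal robustness against $\|\cdot\|_*$-bounded perturbations as $\lambda\downarrow0$.
\end{thm}

\begin{proof}
Since $\zeta(\theta r)\le\zeta(0)$ for $r\ge0$, we have $\zeta(r)\to0$ as $r\uparrow T$. Write $m=m(w_\lambda)$. For every $R\ge0$, comparison with $Ru$ gives
\[
\zeta(m)/n+\lambda\|w_\lambda\|\le\zeta(\gamma R)+\lambda R .
\]
Letting $\lambda\downarrow0$ and then $\gamma R\uparrow T$ shows that $\zeta(m)\to0$, so $\liminf m\ge T$. If $T<\infty$, then $\zeta(T)=0$, and $R=T/\gamma$ gives $m\le\gamma\|w_\lambda\|\le T$. If $T=\infty$, then $\gamma\|w_\lambda\|\ge m\to\infty$, and $R=\|w_\lambda\|$ gives
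\[
\zeta(m)\le n\zeta(\gamma\|w_\lambda\|)<\zeta(\theta\gamma\|w_\lambda\|)
\]
for each $\theta\in(0,1)$ and all small $\lambda$. Hence $m>\theta\gamma\|w_\lambda\|$. In both cases $m/\|w_\lambda\|\to\gamma$.
\end{proof}

\section{Related Work}

\paragraph{Robustness and margins.}
Maximally robust classifiers and their identification with maximum margin classifiers come from robust optimization~\citep{bental}. The three robustness statements proved here are due to Faghri et al.~\citep{faghri}. Tsilivis et al.~\citep{price} analyze steepest flow on the adversarial risk $\cL_\varepsilon$ itself, in continuous time.

\paragraph{Implicit bias of steepest descent.}
Telgarsky~\citep{telgarsky} proved margin maximization for boosting with shrinkage, and Soudry et al.~\citep{soudry} for gradient descent. The closest proofs to ours are those for general norms in~\citep{geometry,nacson}. We take two ingredients from this line of work: the lower bound in \eqref{eq:grad}, and the use of a second-order estimate to compare the fall of $\log\cL$ with the growth of the norm. Our addition is the term $3\eta_+B^2\cL$ in $\Psi$, which turns their asymptotic comparison into an inequality valid at every step. Later analyses treat faster Euclidean rates~\citep{primaldual}, normalized updates on multiclass data~\citep{fan}, and mini-batches~\citep{li}.

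\paragraph{Monotone quantities.}
Bounding the length of a step by the decrease of a function of the objective is the idea of \L{}ojasiewicz's length argument; see~\citep{absil}. In continuous time there is no discretization error, and \eqref{eq:grad} already makes $\gamma\|w\|+\log\cL$ monotone. A different monotone quantity, the normalized soft margin, is used for homogeneous networks once the data have been fitted~\citep{lyu,flavors}. There, optimality conditions for the limit are proved by a further argument.

\paragraph{Convolutional networks.}
Gunasekar et al.~\citep{conv} found the Fourier-$\ell_1$ bias. The diagonalization \eqref{eq:update} and the comparison of growth rates across frequencies go back to their work. Yun et al.~\citep{yun} removed several convergence assumptions for gradient flow with unbalanced initialization, building on the directional convergence theorem of~\citep{directional}. They also retain convergence of the gradient direction. Conservation of the imbalance between layers under gradient flow is well known~\citep{du}, as is its discrete form, the first identity in \eqref{eq:three}. We use it to divide $\beta$ by $c$. This makes the update additive, so convergence of the relevant phases becomes a conclusion.

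\section{Conclusion}

The maximal robustness of steepest descent follows from one monotone function, built from the adversarial and standard risks. The same gradient bound, with an exact recursion at each frequency, gives the Fourier-$\ell_\infty$ robustness of two-layer linear convolutional networks.

\paragraph{Limitations.}
As in the results we reprove, the models are linear and robustness is measured on the training set. Theorem~\ref{thm:conv} still assumes that the risk tends to zero and that the gradient converges in direction.

\appendix

\section{Two Qualifications That Cannot Be Dropped}\label{app:examples}

\paragraph{The direction need not converge without uniqueness.}
Take the single point $z_1=(1,1)$, the $\ell_1$ norm, $w_0=0$ and $\eta_t=1$. The hypotheses of Theorem~\ref{thm:main} hold. The two partial derivatives are always equal, so each step may add $\cL(w_t)$ to either coordinate, and $\|w_t\|_1\to\infty$ whatever the choices. Alternating between the coordinates in sufficiently long blocks makes both $(1,0)$ and $(0,1)$ limit points of $w_t/\|w_t\|_1$. When the optimum is not unique, convergence in direction in~\citep[Corollary~1]{faghri} must therefore be read as convergence to the set of maximally robust directions.

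\paragraph{A monotone loss is not enough for regularization.}
Take $z_1=(1,0)$, $z_2=(0,4)$ and the $\ell_1$ norm. Let $\zeta(r)=1/r$ for $r\ge1$ and $\zeta(r)=2-r$ for $r<1$. This loss is convex and decreases strictly to zero. For $\lambda<1/2$, differentiation gives $w_\lambda=(2\lambda)^{-1/2}(1,\tfrac12)$. Thus $m(w_\lambda)/\|w_\lambda\|_1=2/3$, whereas $\gamma=4/5$. The analogous failure of polynomial tails for gradient descent is discussed in~\citep{nacson}.

\section{Conditions for Convolutional Networks}\label{app:conditions}

Corollary~2 of~\citep{faghri} adopts the hypotheses of~\citep[Theorem~2]{conv}. That theorem concerns almost all datasets and almost all initializations. It assumes that the risk tends to zero, that the parameters converge in direction to a separator, that the Fourier phases converge, and that $\nabla\cL(w_t)$ converges in direction. Theorem~\ref{thm:conv} uses only the first and last of these four assumptions, and its condition on the initialization excludes a null set. Under the second assumption the limit direction of $w_t$ exists, and Theorem~\ref{thm:conv} shows that it is maximally robust.

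The step-size condition of~\citep[Theorem~2]{conv} is phrased informally in terms of the local Lipschitz constant, while other theorems in that paper take a bounded sequence of steps. We cover both forms.

\paragraph{Steps below the inverse local Lipschitz constant.}
Let $K$ be the matrix of $b\mapsto G\star b$, where $G=-\nabla\cL(w)$. Its largest singular value is $\|\hat G\|_\infty=\|G\|_*$. Since $\cL$ is convex in $w$, the Hessian of the risk in $(a,b)$ is a positive semidefinite matrix minus
$\left(\begin{smallmatrix}0&K\\K^\top&0\end{smallmatrix}\right)$.
This block matrix has the eigenvalue $-\|G\|_*$, so the Hessian has an eigenvalue of at least $\|G\|_*$. Any local Lipschitz constant $H_t$ of the parameter gradient therefore satisfies $H_t\ge\|\nabla\cL(w_t)\|_*$, and $\eta_t<1/H_t$ implies $\sigma_t<1$.

\paragraph{A prescribed bounded sequence of steps.}
Here $\sigma_t\le\eta_tB\cL(w_t)\to0$. We can apply Theorem~\ref{thm:conv} from a late time onward, provided that $|\hat a_k|^2-|\hat b_k|^2\ne0$ at that time. For fixed $t$ and $k$, this difference is a real-analytic function of the initialization.

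This function is not identically zero. Take $a=Ru/2$ and $\hat b_k=R$ for all $k$, so that $w=R^2u/2$ and $|\hat b_k|^2-|\hat a_k|^2\ge3R^2/4$. On the Euclidean unit ball around this point, the parameter gradient tends uniformly to zero as $R\to\infty$. For large $R$, the first $t$ iterates therefore stay in that ball, and the difference changes by only $O(R)$.

A nonzero real-analytic function vanishes only on a null set. Taking the union over $t$ and $k$ shows that the theorem applies for almost every initialization.

\end{document}
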